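# Sparse Tree Lower Bounds for Low-Knowledge Interactive Proofs with Constant Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge complexity measures how many bits an interactive proof gives away beyond the truth of its claim. Languages provable with logarithmic knowledge and negligible error lie in AM ∩ coAM, so NP has such proofs only if NP ⊆ coAM. It has remained unknown whether this limitation survives at the usual error of 1/3. This work shows that it fails relative to an oracle. For arbitrarily slowly growing $k$, there is an oracle under which all of PSPACE has proofs with error 1/3 and perfect knowledge complexity $k$, although NP ⊄ coAM and PSPACE ⊄ $\mathrm{BPP}^{\mathrm{NP}}$.

## 1 Introduction

An interactive proof lets a powerful prover convince an efficient verifier of a claim. Its knowledge complexity is the number of bits of help the verifier would need to reproduce the conversation alone [Goldwasser et al., 1989; Goldreich and Petrank, 1999]. Statistical zero-knowledge proofs exist only for languages in AM ∩ coAM [Fortnow, 1987; Aiello and Håstad, 1991], and a basic question is how much more can be proved by giving away a few bits.

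Two classical theorems limit the gain. Goldreich, Ostrovsky and Petrank [1998] placed logarithmic statistical knowledge complexity in $\mathrm{BPP}^{\mathrm{NP}}$, and Petrank and Tardos [2002] improved this to AM ∩ coAM. Both proofs relativize, and both assume negligible error. Repetition cannot supply this assumption, because it increases the knowledge. Goldreich, Vadhan and Wigderson [2002] asked whether there is comparable evidence against low-knowledge proofs for NP when the error exceeds $2^{-k}$, and in particular when it is constant.

This paper shows that neither theorem has a relativizing extension to constant error. We construct an oracle under which every language in PSPACE has a public-coin proof with error 1/3 and arbitrarily slowly growing knowledge complexity, while NP ⊄ coAM and PSPACE ⊄ $\mathrm{BPP}^{\mathrm{NP}}$. The same holds with error $2^{-o(k)}$. Quantitatively, for $k\le\log_2 n$, a black-box $\mathrm{BPP}^{\mathrm{NP}}$ decision procedure for proofs of knowledge complexity $k$ needs time $n^{\Omega(k/\log k)}$.

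Our view of knowledge in terms of importance weights comes from the analysis of sparse planning trees by Lim, Tomlin and Sunberg [2020]. They reweight blindly generated particles by likelihoods, and control the cost through the largest importance weight. Our prover similarly reweights its messages, and the logarithm of the largest weight bounds the knowledge it gives away. They also observe that a sparse tree can misjudge *when* information arrives: its unweighted version plans as if the hidden state were already known. In a loose parallel, we encode the truth of a claim in whether random information arrives at the prover's move or one message later, and we nest this encoding.

To our knowledge, this is the first oracle separation of logarithmic knowledge complexity, at any error, from AM, coAM or $\mathrm{BPP}^{\mathrm{NP}}$. It does not exclude a non-relativizing extension of the classical theorems. Refuting such an extension outright would in particular prove PSPACE ≠ AM.

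Sections 2 and 3 give definitions and earlier work. Section 4 describes the instances and the protocol, and Section 5 bounds its knowledge complexity. Section 6 contains the main argument, which expands the advantage of a distinguisher into sparse trees and bounds their sum from the leaves upward.

## 2 Preliminaries

### Interactive Proof Formulation

An interactive proof has *error* $\varepsilon$ if the honest prover is accepted with probability at least $1-\varepsilon$ on yes-inputs, and no prover is accepted with probability above $\varepsilon$ on no-inputs. The verifier runs in probabilistic polynomial time. Its *view* consists of its coins and the messages.

We use the fraction version of knowledge complexity [Goldreich and Petrank, 1999]. A proof has *perfect knowledge complexity* at most $k$ if every polynomial-time verifier, honest or not, has a polynomial-time simulator with the following property. On each yes-input of length $n$, there is a set containing at least a $2^{-k(n)}$ fraction of the simulator's random tapes, conditioned on which its output is distributed exactly as the view. In a relativized world, all machines have access to the oracle.

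**Decision lists.** A *term* is a conjunction of literals. A *decision list* $f$ is a finite sequence of terms, each with an output in $[-1,1]$. Its value is the output of the first satisfied term, or 0 if there is none. Its *width* is the largest number of literals in a term. We write $\hat f$ for the indicator that some term is satisfied.

Once its coins are fixed, a $\mathrm{BPP}^{\mathrm{NP}}$ computation is a $\{0,1\}$-valued decision list of polynomial width in the oracle bits (see Göös et al. [2017]). Indeed, suppose it asks $m$ NP questions, counting direct queries, and each witness reads at most $m$ oracle bits. List the answer sequences in decreasing lexicographic order. For each sequence, include one term for every way of witnessing all its "yes" answers. The first satisfied term belongs to the true sequence, and the width is at most $m^2$. An AM protocol with fixed coins gives a DNF, that is, a list whose outputs all equal 1.

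**Probability notation.** We write $\mu(g)$ for the integral of $g$ against a possibly signed measure $\mu$. The point mass at $\theta$ is $\delta_\theta$, and $\mathcal U$ is the uniform law on $[0,1]$.

We use the Gaussian interpolation formula [Vershynin, 2018, Section 7.2]. Let $X^\theta$ be centered Gaussian with covariance $\Sigma+\theta\Delta$ for $\theta\in[0,1]$, and let $G$ be smooth with bounded derivatives. Then

$$\mathbb E\,G(X^{\theta'})-\mathbb E\,G(X^{\theta})=\frac12\int_\theta^{\theta'}\sum_{i,i'}\Delta_{ii'}\,\mathbb E\,\partial_i\partial_{i'}G(X^{u})\,du. \tag{1}$$

## 3 Additional Related Work

Bounds on the prover's *communication* are known to be effective at constant error. Public-coin proofs in which the prover sends $k$ bits can be decided in probabilistic time $2^{O(k\log k)}\mathrm{poly}(n)$ [Goldreich and Håstad, 1998], and Goldreich, Vadhan and Wigderson [2002] obtain limitations for private coins. Our result shows that $k$ bits of knowledge can be much more powerful than $k$ bits of communication.

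Oracles that put interactive proofs outside the polynomial hierarchy go back to Aiello, Goldwasser and Håstad [1990]; see also Mantri [2026]. These results do not address knowledge complexity. Bouland et al. [2017] give strong oracle separations for statistical zero knowledge, but that class remains in AM ∩ coAM under every oracle.

Several tools below are borrowed. Hiding a bit in small Gaussian covariances and bounding second derivatives follows Raz and Tal [2019]. Our counting lemma adapts the encoding proof of Håstad's switching lemma [Håstad, 1986; Razborov, 1995]. The oracle stores the answers to its own complete problem, as in Baker, Gill and Solovay [1975]. Storing them in a form that only one kind of machine can read follows Aaronson, Ingram and Kretschmer [2022]. Sparse planning trees originate with Kearns, Mansour and Ng [2002].

## 4 Algorithms

Fix integers $n$ and $L\ge2$. Messages come from $\Gamma=\{0,1\}^n$. The conversation has $L$ stages of $2n$ messages each, with the prover sending the odd-numbered messages.

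Let $I=\Gamma^{2n}$. A *block of level $j$* is a history $\beta\in I^{L-j}$. The root is the empty history. For $j\ge1$, the children of $\beta$ are the blocks $\beta i$ with $i\in I$. Such a block has *nodes* $v\in\Gamma^0\cup\dots\cup\Gamma^{2n}$. The empty node is its *entry*, and the nodes $i\in I$ are its *exits*. A *table* $z$ assigns one bit to every block of level 0, that is, to every full transcript.

Set

$$\gamma=\frac1{15L},\qquad b=\sqrt{2\ln(1/\gamma)},\qquad q=\Pr[N(0,1)\ge b+2].$$

Fix a smooth function $\sigma$ with $0\le\sigma'\le1$ that equals $\gamma$ on $(-\infty,b]$ and $1-2\gamma$ on $[b+2,\infty)$. Define a probability measure on $[0,1]$ by

$$\kappa_x=\sigma(x)\,\delta_1+(1-\gamma-\sigma(x))\,\delta_0+\gamma\,\mathcal U .$$

It satisfies

$$\kappa_x\ge\gamma(\delta_0+\delta_1+\mathcal U),\qquad \partial_x\kappa_x=\sigma'(x)(\delta_1-\delta_0). \tag{2}$$

Each block has a hidden *type* $\theta_\beta\in[0,1]$. Let $\mu_\theta$ be the law of the table produced by Algorithm 1 when the root has type $\theta$.

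> **Algorithm 1: GenerateBlock**
>
> **Input:** A block $\beta$ and its type $\theta_\beta$.
> **Output:** The table bits below $\beta$.
>
> 1. If $\beta$ has level 0, set $z_\beta=\mathbf 1[\theta_\beta=1]$ and return.
> 2. Draw a fresh standard Gaussian $\xi_v$ for every nonempty node $v$ of $\beta$.
> 3. For every exit $i$, with prefixes $i_{\le t}$, set
> $$X_{\beta i}=\frac1{\sqrt n}\sum_{t=1}^n\Big(\sqrt{\theta_\beta}\;\xi_{i_{\le 2t-1}}+\sqrt{1-\theta_\beta}\;\xi_{i_{\le 2t}}\Big).$$
> 4. Independently for every exit $i$, draw $\theta_{\beta i}\sim\kappa_{X_{\beta i}}$ and call GenerateBlock$(\beta i,\theta_{\beta i})$.

Each $X_{\beta i}$ is standard Gaussian whatever the type of $\beta$. If two exits agree in exactly their first $u$ messages, their covariance is

$$\frac{\lfloor u/2\rfloor}{n}+\theta_\beta\Delta_{ii'},\qquad \Delta_{ii'}=\frac{\mathbf 1[u\text{ is odd}]}{n}. \tag{3}$$

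In particular, $\Delta_{ii}=0$.

The verifier uses public coins and reads one bit of the table.

> **Algorithm 2: Verify**
>
> **Input:** Oracle access to a table $z$.
> **Output:** Accept or reject.
>
> 1. Repeat $nL$ times: receive a message in $\Gamma$, and reply with a uniform message in $\Gamma$.
> 2. Accept if $z_y=1$, where $y$ is the transcript.

The *labels known at a node $v$* of $\beta$ are $\theta_\beta$ and the Gaussians on the prefixes of $v$, together with $\theta_{\beta v}$ if $v$ is an exit. Define

$$h(v)=\gamma q+\Pr[X_{\beta i}\ge b+2\mid\text{labels known at }v],$$

where $i$ is any fixed exit extending $v$. The prover weights its possible messages by this likelihood. This is a self-normalized form of Doob's $h$-transform.

> **Algorithm 3: WeightedProver**
>
> **Input:** The hidden labels, the current block $\beta$, and the current node $v$.
> **Output:** A message $a\in\Gamma$.
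>
> 1. If $\theta_\beta\ne1$, return a uniform message.
> 2. Form the distribution $h(va)/\sum_{a'}h(va')$ on $\Gamma$.
> 3. Round it to a distribution with entries in $2^{-2n}\mathbb Z$, changing each entry by at most $2^{-2n}$. Return a sample from it.

Both parties read a malformed message as $0^n$.

## 5 Importance Sampling

For a prover $\pi$ and a transcript $y$, define the importance weight

$$w_\pi(y)=\prod_{t\text{ odd}}2^n\,\pi(y_t\mid y_{<t}).$$

Against any verifier, this is the density of the real view with respect to the view produced by uniform prover messages. Put $k_0=27L\lceil\log_2L\rceil$.

**Definition 1 (Good tables).** A table is *0-good* if no prover is accepted with probability above 1/3. It is *1-good* if some prover $\pi$, with move probabilities in $2^{-2n}\mathbb Z$, is accepted with probability at least 2/3 and satisfies $w_\pi(y)\le2^{k_0}$ for every $y$.

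**Theorem 1 (Bounded-Weight Proofs).** *Let $n$ be sufficiently large and $2\le L\le\log_2n$. For $\theta\in\{0,1\}$, a table drawn from $\mu_\theta$ is $\theta$-good with probability at least $1-4^{-n}$.*

The proof is in Appendix A.

On a 1-good table, the weight bound gives perfect knowledge complexity at most $k_0$. The simulator runs the given verifier against uniform prover messages and outputs the view. It also reads $n^2L+k_0$ extra random bits, which we interpret as a nonnegative integer $u$. Consider the set of tapes with

$$u<2^{n^2L}w_\pi(y).$$

The right side is an integer no larger than $2^{n^2L+k_0}$. Given the view, the tape therefore lies in this set with probability exactly $2^{-k_0}w_\pi(y)$. Hence the set has density $2^{-k_0}$, and conditioning on it gives the real view. Under $r$ sequential repetitions the weights multiply, and the same argument gives knowledge complexity at most $rk_0$.

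## 6 Indistinguishability

### 6.1 Why Timing Is Hard to Detect

We begin with intuition that the proofs do not rely on. In a block of type 1 the Gaussian walk advances at the prover's moves, and in a block of type 0 it advances one message later. A single path cannot detect this difference, and by (3) a pair of paths detects it only at order $1/n$.

A distinguisher must therefore learn about many children of a block to learn the type of that block. Each child poses the same problem, so the costs should multiply across levels. The difficulty is that an NP oracle can search exponentially many sets of paths. We handle this by decomposing a decision list according to how many literals its terms spend in each block.

### 6.2 Hardness for Decision Lists

#### Assumptions for the Analysis

We use three conditions:

(i) $n$ exceeds a sufficiently large absolute constant.

(ii) $2\le L\le(\log_2n)/10$.

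(iii) The decision list has width at most $n^{L/16}$.

**Theorem 2 (Hidden Root Types).** *Assume (i)–(iii). Let $f$ be a $\{0,1\}$-valued decision list on the bits of any finite number of independent tables, each drawn from $\mu_0$ or $\mu_1$. Changing the root types of any subset of the tables changes $\mathbb E f$ by at most $n^{-L/8}$.*

**Theorem 3 (Low Knowledge for PSPACE).** *Let $k:\mathbb N\to\mathbb N$ be nondecreasing, unbounded, and computable in time $\mathrm{poly}(n)$. There is an oracle relative to which both of the following hold.*

*(a) Every language in PSPACE has a public-coin interactive proof with error $1/3$ and perfect knowledge complexity at most $k(n)$. More generally, it has one with error $3^{-t(n)}$ and perfect knowledge complexity at most $t(n)k(n)$, for every polynomially bounded integer function $t\ge1$ computable in time $\mathrm{poly}(n)$.*

*(b) $\mathrm{NP}\not\subseteq\mathrm{coAM}$ and $\mathrm{PSPACE}\not\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

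For $54\le k\le\log_2n$, the largest $L$ with $k_0\le k$ is $\Theta(k/\log k)$. Theorems 1 and 2 then give the black-box lower bound $n^{\Omega(k/\log k)}$ stated in the introduction.

We prove Theorem 2 first. Let $W$ be the least power of two that is at least $n^{L/16}$, and set

$$\mathcal S=\{1,2,4,\dots,W\},\qquad B=\frac{2^{L+4}}{\gamma},\qquad \Lambda=\frac{\sqrt n}{B|\mathcal S|},\qquad \eta=\frac{2BW}{\Lambda^L}.$$

By (ii), $B=O(n^{1/10}\log n)$ and $|\mathcal S|=O(\log^2n)$. By (i), we may assume $16B|\mathcal S|\le n^{1/6}$. Then $\Lambda\ge n^{1/3}$ and

$$2\eta W\le16B\,n^{L/8-L/3}\le n^{-L/8}. \tag{4}$$

In particular, $\eta\le1/2$ and $W<\Lambda^L$. In Lemmas 1–3, $f$ is a decision list of width at most $W$ on one table, with outputs in $[-1,1]$.

#### Expansion into Sparse Trees

For a term $c$, let $|c|_\beta$ count its literals on bits at or below the block $\beta$. Suppose that each block in a set $D$ carries a *scale* $s_\beta\in\mathcal S$. For $T\subseteq D$, let $f^{D,T}$ be the sublist of terms satisfying

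$$|c|_\beta\le s_\beta/2\ \ (\beta\in T),\qquad |c|_\beta\le s_\beta\ \ (\beta\in D\setminus T).$$

Define the function

$$f_D=\sum_{T\subseteq D}(-1)^{|T|}f^{D,T}.$$

Then $|f_D|\le2^{|D|}\hat f$. For $\beta\notin D$, summing over the scale of $\beta$ telescopes, because the cap $W$ removes no term:

$$f_D=g+\sum_{s\in\mathcal S}f_{D\cup\{(\beta,s)\}}. \tag{5}$$

Here $g$ is formed like $f_D$ from the terms with $|c|_\beta=0$, so it does not depend on the bits below $\beta$.

A *sparse tree* is a set $D$ of blocks with scales that contains the root and is closed under taking parents, in which every member has zero or two children. Members with no children in $D$ are *terminal*. We write $D^\circ$ for the other members. The tree is *complete* if a member of level $j$ is terminal exactly when $s_\beta\ge\Lambda^j$. Let $\bar\mu=\int_0^1\mu_\theta\,d\theta$.

**Lemma 1 (Sparse Tree Expansion).** *For $0\le\theta<\theta'\le1$,*

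$$|\mu_{\theta'}(f)-\mu_\theta(f)|\le\sum_{D\text{ complete}}n^{-|D^\circ|}\,\gamma^{-|D|}\;\bar\mu(|f_D|).$$

*Proof.* For a sparse tree $D$, define a signed measure $\nu_D$ by modifying Algorithm 1. The type of each $\beta\in D$ is integrated against the following measure.

| | $\beta$ terminal | $\beta\in D^\circ$ |
|---|---|---|
| root | $\delta_{\theta'}-\delta_\theta$ | Lebesgue measure on $[\theta,\theta']$ |
| other blocks | $\sigma'(X_\beta)(\delta_1-\delta_0)$ | $\sigma'(X_\beta)\,\mathcal U$ |

For each $\beta\in D^\circ$ with children $\beta i,\beta i'$ in $D$, we also multiply by $\Delta_{ii'}$. All other draws are unchanged. The measure $\nu_D$ does not depend on the scales, and it has two properties.

First, $\nu_D(g)=0$ whenever $g$ ignores the bits below some terminal block. This is because the measure on that block's type has total mass zero.

Second, if $\beta$ is terminal and has level at least 1, then

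$$\nu_D=\sum_{\{i,i'\}}\nu_{D\cup\{\beta i,\beta i'\}}, \tag{6}$$

where the sum is over unordered pairs of distinct exits. To check this, fix a function $g$ of the table and all labels outside the subtree of $\beta$. Let $G(x)$ be the expectation of $g$ when the children of $\beta$ have independent types with laws $\kappa_{x_i}$. Integrating the type of $\beta$ gives a difference of two Gaussian expectations of $G$. We apply (1), in which the diagonal terms vanish by (3). By (2), the derivative $\partial_i\partial_{i'}$ replaces the laws of the two children by $\sigma'(x_i)(\delta_1-\delta_0)$ and $\sigma'(x_{i'})(\delta_1-\delta_0)$. This is (6).

By (5) and the first property, $\mu_{\theta'}(f)-\mu_\theta(f)$ is the sum of $\nu_D(f_D)$ over the trees consisting of the root alone. Suppose a tree in the sum has a terminal block of level $j$ with scale below $\Lambda^j$, which forces $j\ge1$. Apply (6) to the first such block in a fixed order, and then apply (5) to each of the two new children. The first property removes the terms $g$. This replaces $\nu_D(f_D)$ by the sum of $\nu_{D'}(f_{D'})$ over all choices of the two children and their scales.

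The process terminates and produces every complete tree once. Therefore

$$\mu_{\theta'}(f)-\mu_\theta(f)=\sum_{D\text{ complete}}\nu_D(f_D).$$

The root of a complete tree is not terminal, since $W<\Lambda^L$, so its measure is dominated by $\mathcal U$. By (2) and $|\sigma'|\le1$, the absolute value of the measure at each other $\beta\in D$ is dominated by $\kappa_{X_\beta}/\gamma$. Each factor $\Delta_{ii'}$ lies in $[0,1/n]$. Hence $|\nu_D(f_D)|\le n^{-|D^\circ|}\gamma^{-|D|}\bar\mu(|f_D|)$. ∎

#### Counting the Contributing Trees

The sum in Lemma 1 has exponentially many terms, but few of them are nonzero on any one table. The *shape* of a sparse tree is the ordered binary tree with scales that remains after ordering siblings lexicographically and erasing the names of the blocks. Write $\mathrm{pa}(v)$ for the parent of a vertex $v$ of a shape.

**Lemma 2 (Sparse Tree Count).** *For every table $z$ and every shape with $N$ vertices,*

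$$\sum_{D\text{ of this shape}}|f_D(z)|\le\hat f(z)\,(8N)^N\prod_{v\ne\mathrm{root}}\frac{s_{\mathrm{pa}(v)}}{s_v}.$$

*Proof.* We encode each $D$ of the given shape with $f_D(z)\ne0$. The encoder maintains a set $A\subseteq D$ of identified blocks, closed under parents, and a subset $T\subseteq A$ such that

$$\sum_{T'\subseteq D\setminus A}(-1)^{|T'|}f^{D,T\cup T'}(z)\ne0. \tag{7}$$

This holds for $A=T=\emptyset$. When $A$ is enlarged, the sum (7) is a signed sum of the corresponding sums for the extensions of $T$ to the new blocks. So some extension preserves (7). We first add the root to $A$ in this way.

Suppose $A\ne D$. Every list in (7) is a sublist of $f^{A,T}$, so $z$ satisfies some term of $f^{A,T}$. Let $c$ be the first one. If $|c|_\beta\le s_\beta/2$ for all $\beta\in D\setminus A$, then $c$ would be the first satisfied term of every list in (7), and the alternating sum would vanish. Thus some $\beta\in D\setminus A$ has $|c|_\beta>s_\beta/2$.

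Let $\alpha$ be the nearest ancestor of $\beta$ in $A$. Since $c$ belongs to $f^{A,T}$, we have $|c|_\alpha\le s_\alpha$. Distinct blocks of the same level have disjoint sets of bits. Hence at most $2s_\alpha/s_\beta$ blocks below $\alpha$ at the level of $\beta$ contain more than $s_\beta/2$ literals of $c$.

The encoder records the vertex of the shape occupied by $\beta$, and the index of $\beta$ among these candidates. It adds $\beta$ and its ancestors to $A$, extends $T$ so as to preserve (7), and repeats. When $A=D$, it records the final $T$ as a set of vertices of the shape.

The record determines $D$. At each step, a decoder knows $A$ and the restriction of the final $T$ to $A$. It can therefore find $c$, and then $\beta$ and its ancestors.

There are at most $2^N$ choices for the final $T$ and $N^N$ choices for the sequence of vertices. Fix both. At each step, $s_\alpha/s_\beta$ is the product of $s_{\mathrm{pa}(v)}/s_v$ over the newly added vertices. Every non-root vertex is added once, so the number of index sequences is at most $2^N\prod_{v\ne\mathrm{root}}s_{\mathrm{pa}(v)}/s_v$. Multiplying these counts and using $|f_D|\le2^N\hat f$ proves the lemma. ∎

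#### Induction from Leaf to Root Blocks

**Lemma 3 (Single Table Bound).** *For all $\theta,\theta',\theta''\in[0,1]$,*

$$|\mu_{\theta'}(f)-\mu_\theta(f)|\le2\eta\,\mu_{\theta''}(\hat f).$$

*Proof.* A shape has $N\le2^{L+1}$ vertices, so $8N/\gamma\le B$. Give a shape with $N^\circ$ nonterminal vertices the weight

$$B^N\,n^{-N^\circ}\prod_{v\ne\mathrm{root}}\frac{s_{\mathrm{pa}(v)}}{s_v}.$$

Let $e_j(s)$ be the total weight of the shapes that obey the completeness rule and whose top vertex has level $j$ and scale $s$. Lemmas 1 and 2 give

$$|\mu_{\theta'}(f)-\mu_\theta(f)|\le\bar\mu(\hat f)\sum_{s\in\mathcal S}e_L(s).$$

We claim that $e_j(s)\le Bs/\Lambda^j$. If $s\ge\Lambda^j$, the shape is a single vertex and $e_j(s)=B$, so the claim holds. This covers level 0. If $s<\Lambda^j$, the top vertex has two children, and the claim at level $j-1$ gives

$$e_j(s)=\frac Bn\Big(\sum_{s'\in\mathcal S}\frac s{s'}\,e_{j-1}(s')\Big)^2\le\frac Bn\Big(\frac{|\mathcal S|Bs}{\Lambda^{j-1}}\Big)^2=B\Big(\frac s{\Lambda^j}\Big)^2\le\frac{Bs}{\Lambda^j}.$$

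The scales sum to less than $2W$, so

$$|\mu_{\theta'}(f)-\mu_\theta(f)|\le\eta\,\bar\mu(\hat f). \tag{8}$$

Now apply (8) to the list $\hat f$, with one type equal to $\theta''$ and the other averaged over $[0,1]$. This gives $\bar\mu(\hat f)\le\mu_{\theta''}(\hat f)+\eta\bar\mu(\hat f)$. Since $\eta\le1/2$, we get $\bar\mu(\hat f)\le2\mu_{\theta''}(\hat f)$. Substituting into (8) finishes the proof. ∎

*Proof of Theorem 2.* Give table $x$ the law $(1-p_x)\mu_0+p_x\mu_1$, independently over $x$, and let $F(p)=\mathbb E f$.

Fix all tables except $x$, and delete the terms they falsify. Find the first remaining term that has no literal in table $x$, and let $o$ be its output. If there is no such term, put $o=0$. Then $f=o+f'$, where $f'$ consists of the remaining terms before that point, restricted to table $x$, with $o$ subtracted from their outputs. Some term of $f'$ is satisfied exactly when the first satisfied term of $f$ touches table $x$.

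Apply Lemma 3 to $f'$ with $\theta''=0$ and with $\theta''=1$. Averaging gives

$$|\partial_xF(p)|\le2\eta\,\Pr\nolimits_p[\text{the first satisfied term of }f\text{ touches table }x].$$

A term touches at most $W$ tables, so $\sum_x|\partial_xF(p)|\le2\eta W$. Integrating along the segment between the two vectors of root types and using (4) proves the theorem. ∎

#### From Hidden Types to an Oracle

To prove Theorem 3, we store the answer to each PSPACE question as the root type of its own table. Theorem 1 makes every yes-answer provable with little knowledge, and Theorem 2 shows that the tables do not help a $\mathrm{BPP}^{\mathrm{NP}}$ machine or an AM protocol. The stored answers depend on shorter tables, which requires a hybrid argument over lengths. The details are in Appendix B.

## 7 Conclusion

The error assumption in the classical upper bounds on knowledge complexity cannot be dropped by relativizing methods. At constant error, any growing amount of knowledge can suffice for all of PSPACE without placing NP in coAM. The protocol is an importance sampler with bounded weights, and the lower bound shows that an NP oracle cannot avoid a polynomial cost at each level of the tree.

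Theorem 3 says nothing about constant $k$, and it does not reach the higher levels of the polynomial hierarchy. The counting argument uses the first satisfied term of a decision list, which has no evident analogue for deeper circuits. An extension to constant-depth circuits could yield an oracle with the same low-knowledge proofs and an infinite hierarchy.

## References

- S. Aaronson, D. Ingram, W. Kretschmer. The acrobatics of BQP. *CCC*, 2022.
- W. Aiello, S. Goldwasser, J. Håstad. On the power of interaction. *Combinatorica* 10, 1990.
- W. Aiello, J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *JCSS* 42, 1991.
- T. Baker, J. Gill, R. Solovay. Relativizations of the P =? NP question. *SIAM J. Comput.* 4, 1975.
- A. Bouland, L. Chen, D. Holden, J. Thaler, P. N. Vasudevan. On the power of statistical zero knowledge. *FOCS*, 2017.
- L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.
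- O. Goldreich, J. Håstad. On the complexity of interactive proofs with bounded communication. *Inf. Process. Lett.* 67, 1998.
- O. Goldreich, R. Ostrovsky, E. Petrank. Computational complexity and knowledge complexity. *SIAM J. Comput.* 27, 1998.
- O. Goldreich, E. Petrank. Quantifying knowledge complexity. *Computational Complexity* 8, 1999.
- O. Goldreich, S. Vadhan, A. Wigderson. On interactive proofs with a laconic prover. *Computational Complexity* 11, 2002.
- S. Goldwasser, S. Micali, C. Rackoff. The knowledge complexity of interactive proof systems. *SIAM J. Comput.* 18, 1989.
- M. Göös, P. Kamath, T. Pitassi, T. Watson. Query-to-communication lifting for $\mathrm P^{\mathrm{NP}}$. *CCC*, 2017.
- J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
- M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.
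- M. H. Lim, C. J. Tomlin, Z. N. Sunberg. Sparse tree search optimality guarantees in POMDPs with continuous observation spaces. *IJCAI*, 2020. arXiv:1910.04332.
- A. Mantri. Classical verification of quantum computation beyond the polynomial hierarchy. arXiv:2610.37635, 2026.
- E. Petrank, G. Tardos. On the knowledge complexity of NP. *Combinatorica* 22, 2002.
- R. Raz, A. Tal. Oracle separation of BQP and PH. *STOC*, 2019.
- A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proof of Theorem 1

### A.1 Concentration at All Nodes

For an exit $i$ of a block $\beta$, consider the events

$$E_1=\{X_{\beta i}\ge b+2\},\qquad E_2=\{\theta_{\beta i}\ne1\},\qquad E_3=\{\theta_{\beta i}\ne0\}.$$

Let $p_r(v)$ be the probability of $E_r$ at a fixed exit extending $v$, given the labels known at $v$. Thus $h=p_1+\gamma q$.

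If $v$ is not an exit then, given those labels, the $2^n$ values $p_r(va)$ are independent, lie in $[0,1]$, and have mean $p_r(v)$. Put $\tau=2^{-n/3}$. There are at most $2^{2n^2L}$ such nodes over all blocks. By Hoeffding's inequality,

$$\Big|2^{-n}\sum_{a\in\Gamma}p_r(va)-p_r(v)\Big|\le\tau \tag{9}$$

holds at all of them, for $r=1,2,3$, except with probability at most $6\cdot2^{2n^2L}\exp(-2\cdot2^{n/3})\le4^{-n}$.

Fix labels satisfying (9). The remaining randomness is that of the conversation.

### A.2 Soundness

In a block of type 0, the Gaussians at the prover's moves have coefficient zero, so $p_3$ does not change at those moves. By (9), it increases in expectation by at most $\tau$ at each verifier move. At the entry,

$$p_3=\gamma+\mathbb E\,\sigma(N(0,1))\le2\gamma+e^{-b^2/2}=3\gamma.$$

Hence any prover passes from a block of type 0 to a child of another type with probability at most $3\gamma+n\tau\le5\gamma$. If the root has type 0, acceptance requires such a passage at one of the $L$ levels. Its probability is at most $5L\gamma=1/3$.

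### A.3 Weight Bound and Completeness

Integrating the Gaussian density over $[b+2,b+3]$ gives

$$q\ge\frac{e^{-(b+3)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-b^2-9}}{\sqrt{2\pi}}\ge e^{-10}\gamma^2.$$

So $\gamma q\le h\le2$ and $1/(\gamma q)=O(\log^3n)$. In a block of type 1, (9) shows that Algorithm 3 satisfies

$$2^n\pi(a\mid v)\le\frac{h(va)}{h(v)-\tau}+2^{-n}\le2^{1/n}\,\frac{h(va)}{h(v)}$$

for large $n$. In such a block, $h$ does not change at the verifier's moves. The product over the block's $n$ prover moves therefore telescopes, and is at most

$$\frac{2h(\text{exit})}{h(\text{entry})}\le\frac{2h(\text{exit})}{q}. \tag{10}$$

Blocks of other types contribute the factor 1. Since $\log_2(4/q)\le25+2\log_2L\le27\log_2L$, every transcript has $w_\pi(y)\le(4/q)^L\le2^{k_0}$.

The product bounded in (10) is also the density of the exit distribution with respect to the uniform distribution on $I$. It is at most $2\gamma$ at exits where $E_1$ fails, so $E_1$ fails with probability at most $2\gamma$.

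Whether $E_1$ holds is determined at the node $v$ reached by the prover's last message in the block. If it holds, then $p_2(v)=2\gamma$. By (9), the verifier's reply then leads to a child of type other than 1 with probability at most $2\gamma+\tau$.

Thus the conversation leaves type 1 with probability at most $5\gamma$ at each level. If the root has type 1, the prover is accepted with probability at least $1-5L\gamma=2/3$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Valid Oracles

For large $\ell$, let $L(\ell)$ be the largest integer $L\le(\log_2\ell)/10$ such that

$$540\,L\lceil\log_2L\rceil\le k(\lfloor\log_2\ell\rfloor).$$

This function is nondecreasing, unbounded and computable in time $\mathrm{poly}(\ell)$. Choose $\ell_0$ so that Theorems 1 and 2 apply with parameters $(\ell,L(\ell))$ for all $\ell\ge\ell_0$.

The oracle encodes a set $A\subseteq\{0,1\}^*$ and, for every string $x$ with $|x|\ge\ell_0$, a table $z^x$ with parameters $(|x|,L(|x|))$. A query about $x\in A$ or about a bit of $z^x$ is longer than $x$. *Layer $\ell$* consists of $A\cap\{0,1\}^\ell$ and the tables with $|x|=\ell$.

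Let $K(x)=1$ if $x$ encodes a triple $\langle M,u,1^p\rangle$ such that the deterministic oracle machine $M$ accepts $u$ within space $p$, including its query tape. Otherwise let $K(x)=0$. The value $K(x)$ depends only on the layers below $|x|$.

Call the oracle *valid* if every $z^x$ is $K(x)$-good. By Theorem 1, any valid sequence of layers can be extended by one more, with any choice of $A$ in the new layer.

Part (a) holds for every valid oracle. A language in relativized PSPACE reduces to $K$ in polynomial time, mapping inputs of length $n$ to strings $x$ with $n\le|x|\le\mathrm{poly}(n)$. Run Algorithm 2 on $z^x$ sequentially $20t$ times, and accept if more than half of the runs accept. The Azuma–Hoeffding inequality bounds the error by $\exp(-2\cdot20t/36)\le3^{-t}$. By Section 5, the perfect knowledge complexity is at most

$$20t\,k_0\le t\cdot k(\lfloor\log_2|x|\rfloor)\le t\cdot k(n)$$

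for large $n$. The verifier decides the finitely many shorter inputs by itself.

### B.2 Removing the Tables

Define

$$\mathrm{OR}_A=\{1^n:A\cap\{0,1\}^n\ne\emptyset\},\qquad \mathrm{PAR}_A=\{1^n:|A\cap\{0,1\}^n|\text{ is odd}\}.$$

Relative to the oracle, these lie in NP and PSPACE respectively. We build a valid oracle in stages. Each stage defeats one clocked AM protocol for the complement of $\mathrm{OR}_A$, or one clocked $\mathrm{BPP}^{\mathrm{NP}}$ machine for $\mathrm{PAR}_A$.

At a given stage, choose $n$ large and above all layers fixed so far, and fill the remaining layers below $n$ validly. On input $1^n$, the candidate is a distribution over decision lists of width at most $m=\mathrm{poly}(n)$ that read only layers up to $m$, where $m\ge n$.

For $a\in\{0,1\}^{2^n}$, define a distribution $\mathcal O_a$ on layers $n,\dots,m$. The set $A$ has characteristic vector $a$ at length $n$ and is empty at the other lengths. The tables are drawn in order of length, with $z^x\sim\mu_{K(x)}$, independently given the earlier layers. By Theorem 1, all these tables are good except with probability $\sum_{\ell\ge n}2^\ell4^{-\ell}=o(1)$. Define $\mathcal O'_a$ in the same way, but draw every table independently from $\mu_0$.

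For $n\le\ell\le m+1$, let hybrid $\ell$ draw the layers below $\ell$ as in $\mathcal O_a$ and the others as in $\mathcal O'_a$. Hybrids $\ell$ and $\ell+1$ have the same joint law outside layer $\ell$. Given everything outside that layer, its tables are independent in both hybrids, with two fixed vectors of root types.

For large $n$ we have $m\le\ell^{L(\ell)/16}$ for all $\ell\ge n$, so Theorem 2 applies to each step. The candidate's acceptance probabilities under $\mathcal O_a$ and $\mathcal O'_a$ therefore differ by at most

$$\sum_{\ell\ge n}\ell^{-L(\ell)/8}=o(1),$$

uniformly in $a$.

### B.3 Diagonalization

Suppose the candidate had error at most 1/3 on $1^n$ for every valid choice of layers $n,\dots,m$. Then it would have error at most $1/3+o(1)$ under $\mathcal O'_a$, for every $a$. The tables in $\mathcal O'_a$ do not depend on $a$. Treating them as additional coins gives a distribution over width-$m$ decision lists in $a$ alone, with the same error. We show that this is impossible in both cases.

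For an AM protocol, the lists are DNFs, and they accept $a=0$ with probability at least $2/3-o(1)$. A term satisfied at $a=0$ stays satisfied with probability at least $1-m/2^n$ when one uniformly chosen bit is flipped. So some $a\ne0$ is accepted with probability at least $2/3-o(1)$, a contradiction.

For a $\mathrm{BPP}^{\mathrm{NP}}$ machine, draw $a$ uniformly and obtain $a'$ by flipping a uniformly chosen bit. A decision list can distinguish $a$ from $a'$ only if the flipped bit occurs in its first satisfied term at $a$ or at $a'$. This has probability at most $2m/2^n$. But $a$ and $a'$ have opposite parities, so their acceptance probabilities differ by at least $1/3-o(1)$, again a contradiction.

Hence some valid choice of layers $n,\dots,m$ defeats the candidate. Fix that choice and go on to the next stage. The resulting oracle is valid and defeats every candidate, which proves part (b). ∎
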